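\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of small-data coercivity for the dual functional\\
of the Quadratic-Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A short proof is given of a theorem of Acharya and Ginster: the convex dual functional of the Quadratic-Quadratic Regulator is weakly coercive if the control cost matrix and an associated shooting matrix are invertible and, for nonlinear dynamics, the initial state and the forcing are small. The supremum defining the functional is tested with a single primal field. Together with the variation of constants formula, this gives a lower bound that grows linearly in the norm, for linear and nonlinear dynamics at once and for every square-integrable base state.

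Both sign conventions occurring in the original paper are covered, with a misprinted sign in the shooting matrix corrected. For the convention that comes from the control problem, with positive semi-definite costs and invertible control cost, the hypothesis on the shooting matrix is shown to hold automatically.
\end{abstract}

\section{Introduction}

The Quadratic-Quadratic Regulator (QQR) is the optimal control problem with quadratic costs and a state equation that is quadratic in the state. Acharya and Ginster \cite{AG} associate with its Pontryagin system a convex functional $\tilde S_Q$ of dual fields, whose Euler-Lagrange equations formally reproduce that system. Their main theorem \cite[Proposition 5.2]{AG} states that, under two invertibility hypotheses, $\tilde S_Q$ is weakly coercive for small data, and for all data when the dynamics is linear. Existence of a minimizer follows. The purpose of this note is to give a simpler proof of that theorem.

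The construction belongs to the duality methods of Brenier \cite{Bre} and Acharya \cite{Ach}. Existence theorems for related dual problems can be found in \cite{Bre,SGA,VA}. For instance, \cite[Theorem 2.11]{VA} first bounds part of the dual field in $L^\infty$ and then deduces an $L^2$ bound on the rest. The proof in \cite{AG}, which is the only earlier proof for the QQR that we know, also proceeds in stages. A pointwise maximization controls certain residuals of the dual fields, with weights that degenerate as the fields grow. The variation of constants formula, a weighted H\"older inequality and an absorption argument then give an $L^\infty$ bound. That bound is fed back to remove the weights and reach $H^1$. Linear dynamics is handled by a separate estimate.

The weights are a by-product of maximizing pointwise, and for a lower bound there is no need to maximize. We insert one primal field, the residual rescaled to a \emph{fixed} $L^2$ norm $\rho$. Per unit norm of the dual field, the linear terms then gain a multiple of $\rho$, while the nonlinear terms lose at most a multiple of $\rho^2$. This gives coercivity in the full norm directly. No pointwise lower bound, weighted estimate, bootstrap or case distinction is needed.

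We keep from \cite{AG} the elimination of the control multiplier and the use of variation of constants, which now enter only through an unweighted linear estimate, proved below. Testing with a normalized residual is a standard device in inf-sup arguments. Our use of it is in the spirit of the Moreau-Rockafellar principle that a convex function is coercive when its conjugate is bounded above near the origin \cite{Roc}. No result from any of these works is used in the proofs.

The note is organized in three further sections. Sec.~\ref{sec:dual} recalls the dual functional and the statement to be proved, including its sign conventions. Sec.~\ref{sec:coer} contains the proof. Sec.~\ref{sec:inv} examines the hypothesis on the shooting matrix.

Concerning notation, dots are time derivatives and repeated indices are summed. We write $|\cdot|$ for the Euclidean norm of an array, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,T)$, and $I$ for the $n\times n$ identity matrix.

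\section{The dual functional for the Quadratic-Quadratic Regulator}\label{sec:dual}

Fix $T>0$, symmetric positive semi-definite matrices $B,G\in\R^{n\times n}$ and $C\in\R^{m\times m}$, matrices $M\in\R^{n\times n}$ and $N\in\R^{n\times m}$, and an array $F\in\R^{n\times n\times n}$ symmetric in its last two indices. The data are an initial state $x^0\in\R^n$ and a forcing $A\in L^1((0,T);\R^n)$. The Pontryagin system for the state, co-state and control $U=(x,p,u)$ is
\begin{equation}\label{eq:primal}
\begin{aligned}
\dot x_i&=A_i+(Mx+Nu)_i+\tfrac12F_{irs}x_rx_s, &\qquad x(0)&=x^0,\\
\dot p_i&=(Bx-M^Tp)_i-p_jF_{jri}x_r, & p(T)&=-Gx(T),\\
0&=N^Tp-Cu.
\end{aligned}
\end{equation}
The dual fields $D=(\gamma,\lambda,\mu)$ are multipliers for these three equations. They belong to the Hilbert space
\[
X:=H^1((0,T);\R^n)\times H^1((0,T);\R^n)\times L^2((0,T);\R^m).
\]
We write $z:=(\gamma,\lambda)$ and use on $X$ the equivalent norm
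\[
\|D\|:=\|z\|_\infty+\|\dot z\|_2+\|\mu\|_2 .
\]
For a given $\lambda^0\in\R^n$, the admissible fields form the nonempty closed affine subspace
\[
\calA:=\{D\in X:\ \lambda(0)=\lambda^0,\ \gamma(T)=G\lambda(T)\}.
\]

Let $a_x,a_p,a_u>0$, let $\bar U=(\bar x,\bar p,\bar u)\in L^2((0,T);\R^{2n+m})$ be a base state, and let $\sigma\in\{-1,+1\}$ be a sign whose role is explained below. Put
\begin{align*}
LD&:=\big(\dot\gamma+M^T\gamma+B\lambda,\ \ \dot\lambda-M\lambda+\sigma N\mu,\ \ N^T\gamma+C\mu\big),\\
q(z,U)&:=p_jF_{jri}x_r\lambda_i-\tfrac12\gamma_iF_{irs}x_rx_s,\\
Q(U)&:=\tfrac12\big(a_x|x-\bar x|^2+a_p|p-\bar p|^2+a_u|u-\bar u|^2\big).
\end{align*}
The pre-dual and dual functionals of \cite{AG} are, for $D\in\calA$,
\begin{align}
\widehat S_Q[U,D]&:=-\langle U,LD\rangle+\int_0^T\big(q(z,U)-Q(U)-A\cdot\gamma\big)\,dt-x^0\cdot\gamma(0),\label{eq:predual}\\
\tilde S_Q[D]&:=\sup\big\{\widehat S_Q[U,D]:\ U\in L^2((0,T);\R^{2n+m})\big\}\in(-\infty,+\infty].\label{eq:dual}
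\end{align}
The functional $\tilde S_Q$ is called \emph{weakly coercive} on $\calA$ if every sequence in $\calA$ along which it is bounded above has a subsequence converging weakly in $X$ to an element of $\calA$.

When $C$ is invertible, we define a matrix $R_\sigma$ and the \emph{shooting matrix} $\Phi_\sigma$ by
\begin{equation}\label{eq:shoot}
R_\sigma:=\begin{pmatrix}-M^T&-B\\ \sigma NC^{-1}N^T&M\end{pmatrix},
\qquad
\Phi_\sigma:=\begin{pmatrix}I&-G\end{pmatrix}e^{TR_\sigma}\begin{pmatrix}I\\0\end{pmatrix}\in\R^{n\times n}.
\end{equation}
The theorem of Acharya and Ginster \cite[Proposition 5.2]{AG} reads as follows.
\begin{quote}
\emph{If $C$ and the shooting matrix are invertible, then there is $\delta>0$ such that $\tilde S_Q$ is weakly coercive on $\calA$ whenever $|x^0|+\|A\|_1\le\delta$. If $F=0$, no smallness is required.}
\end{quote}

\begin{remark}\label{rem:signs}
Two signs vary within \cite{AG}, so we spell out how that statement is covered.
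\begin{enumerate}
\item The functional derived from \eqref{eq:primal} in \cite[Sec.~4]{AG} has $\sigma=-1$. For it we obtain the conclusion with no hypothesis on any shooting matrix (Proposition~\ref{prop:auto}).
\item The integrand and the matrix $R$ used in \cite[Sec.~5]{AG} have $\sigma=+1$, with $\bar U=0$. The proof given there inverts $\Phi_{+1}$, and this is our hypothesis too. The statement there prints $+G$ in place of the $-G$ in \eqref{eq:shoot}. That is a misprint: with $+G$ the assertion for $\sigma=+1$ is false (Sec.~\ref{sec:example}).
\end{enumerate}
The sign given to the term $A\cdot\gamma$ plays no role, as only $\|A\|_1$ enters. Moving the supremum in \eqref{eq:dual} under the integral, as is also done in \cite{AG}, cannot decrease the functional, so the coercivity result below applies to that form as well.
\end{remark}

\section{Coercivity of the dual functional}\label{sec:coer}

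The first ingredient is the usual a priori estimate for a linear two-point boundary value problem.

\begin{proposition}\label{prop:lin}
Let $C$ and $\Phi_\sigma$ be invertible. There is $\kappa>0$, depending only on $T,B,C,G,M,N$ and $\sigma$, such that
\begin{equation}\label{eq:lin}
\|D\|\le\kappa\,\big(\|LD\|_2+|\lambda^0|\big)\qquad\text{for all }D\in\calA .
\end{equation}
\end{proposition}

\begin{proof}
Write $LD=(h_1,h_2,h_3)$ and $f:=(h_1,\,h_2-\sigma NC^{-1}h_3)$. By the definition of $L$,
\begin{equation}\label{eq:ode}
\mu=C^{-1}(h_3-N^T\gamma),\qquad \dot z=R_\sigma z+f .
\end{equation}
Hence
\[
z(t)=e^{tR_\sigma}\begin{pmatrix}\gamma(0)\\0\end{pmatrix}+w(t),
\qquad
w(t):=e^{tR_\sigma}\begin{pmatrix}0\\ \lambda^0\end{pmatrix}+\int_0^te^{(t-\tau)R_\sigma}f(\tau)\,d\tau ,
\]
and the condition $\gamma(T)=G\lambda(T)$ becomes $\gamma(0)=-\Phi_\sigma^{-1}\begin{pmatrix}I&-G\end{pmatrix}w(T)$. These formulas bound $\|w\|_\infty$, then $|\gamma(0)|$, and then $\|z\|_\infty$ by a constant times $\|LD\|_2+|\lambda^0|$. By \eqref{eq:ode}, the same holds for $\|\dot z\|_2$ and $\|\mu\|_2$.
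\end{proof}

We can now state the main result.

\begin{proposition}\label{prop:main}
Let $C$ and $\Phi_\sigma$ be invertible, and let $\kappa$ be as in \eqref{eq:lin}. Let $\delta>0$ be any number with $4\kappa^2|F|\delta<1$, and suppose that $|x^0|+\|A\|_1\le\delta$. Then there is a constant $c$ such that
\begin{equation}\label{eq:growth}
\tilde S_Q[D]\ \ge\ \delta\,\big(1-4\kappa^2|F|\delta\big)\,\|D\|-c\qquad\text{for all }D\in\calA .
\end{equation}
In particular, $\tilde S_Q$ is weakly coercive on $\calA$ and attains its infimum there.
\end{proposition}

\begin{remark}
If $F=0$, every $\delta>0$ is allowed, so the conclusions hold for all $x^0$ and $A$. Thus both assertions of the theorem quoted in Sec.~\ref{sec:dual} are included. If $F\ne0$, the threshold $1/(4\kappa^2|F|)$ is independent of $\lambda^0$, of the weights $a_x,a_p,a_u$ and of the base state. An example in \cite[Remark 5.3]{AG} shows that smallness cannot be dropped in general.
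\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $\rho:=2\kappa\delta$ and $a:=\max\{a_x,a_p,a_u\}$. Given $D\in\calA$, take
\[
U:=-\rho\,\frac{LD}{\|LD\|_2}\qquad(U:=0\text{ if }LD=0),
\]
so that $\|U\|_2\le\rho$ and $-\langle U,LD\rangle=\rho\|LD\|_2$. By the Cauchy-Schwarz inequality,
\[
|q(z,U)|\le|F|\,|z|\,\big(|p||x|+\tfrac12|x|^2\big)\le|F|\,|z|\,|U|^2 .
\]
Inserting $U$ in \eqref{eq:predual}, and then using \eqref{eq:lin} and $\|z\|_\infty\le\|D\|$, we obtain
\begin{align*}
\tilde S_Q[D]\ \ge\ \widehat S_Q[U,D]\
&\ge\ \rho\|LD\|_2-\big(|F|\rho^2+\delta\big)\|z\|_\infty-\frac a2\big(\rho+\|\bar U\|_2\big)^2\\
&\ge\ \Big(\frac\rho\kappa-|F|\rho^2-\delta\Big)\|D\|-\rho|\lambda^0|-\frac a2\big(\rho+\|\bar U\|_2\big)^2 .
\end{align*}
Since $\rho=2\kappa\delta$, this is \eqref{eq:growth}.

By \eqref{eq:growth}, a sequence in $\calA$ along which $\tilde S_Q$ is bounded above is bounded in $X$. It therefore has a weakly convergent subsequence, whose limit lies in the closed affine subspace $\calA$. Finally, $\tilde S_Q$ is a supremum of continuous affine functionals, hence weakly lower semicontinuous, and the direct method gives a minimizer.
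\end{proof}

\begin{remark}
As in \cite{AG}, the case $\tilde S_Q\equiv+\infty$ on $\calA$ is not excluded by the statement, and attainment is then trivial. The minimum is finite if $\lambda^0=0$, because $\tilde S_Q[0]=0$. It is also finite if $F=0$, because $\tilde S_Q$ is then finite everywhere. We do not address whether a minimizer produces a solution of \eqref{eq:primal}, a step that is formal in \cite{AG}.
\end{remark}

\section{The invertibility condition}\label{sec:inv}

For the sign that comes from the control problem, the hypothesis on the shooting matrix can be removed. The argument is the classical energy identity behind the absence of conjugate points in linear-quadratic control, a theory going back to Kalman \cite{Kal}.

\begin{proposition}\label{prop:auto}
Let $B,G,C$ be symmetric positive semi-definite, as in Sec.~\ref{sec:dual}, and let $C$ be invertible. Then $\Phi_{-1}$ is invertible for every $T>0$. Consequently, for $\sigma=-1$, Proposition~\ref{prop:main} holds without its hypothesis on $\Phi_\sigma$.
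\end{proposition}

\begin{proof}
Suppose that $\Phi_{-1}\xi=0$, and let $(\gamma,\lambda)(t):=e^{tR_{-1}}(\xi,0)$. Then $\lambda(0)=0$ and $\gamma(T)=G\lambda(T)$. The terms containing $M$ cancel in the derivative of $\gamma\cdot\lambda$, so
\[
0\le\lambda(T)\cdot G\lambda(T)=\int_0^T\frac{d}{dt}(\gamma\cdot\lambda)\,dt
=-\int_0^T\big(\lambda\cdot B\lambda+N^T\gamma\cdot C^{-1}N^T\gamma\big)\,dt .
\]
As $B$ is positive semi-definite and $C^{-1}$ is positive definite, $N^T\gamma\equiv0$. Thus $\dot\lambda=M\lambda$ with $\lambda(0)=0$, which gives $\lambda\equiv0$ and $\gamma(T)=0$. Therefore $e^{TR_{-1}}(\xi,0)=0$, and $\xi=0$.
\end{proof}

\subsection{An example}\label{sec:example}

For $\sigma=+1$ the hypothesis on $\Phi_\sigma$ cannot be removed, nor can $-G$ be replaced by $+G$ in \eqref{eq:shoot}. Take
\[
n=m=1,\qquad B=C=G=N=1,\qquad M=F=0,\qquad T=\pi/4,
\]
and let $A$, $x^0$, $\lambda^0$ and $\bar U$ vanish. Then $e^{tR_{+1}}(1,0)=(\cos t,\sin t)$. Hence $\Phi_{+1}=\cos T-\sin T=0$, whereas the expression with $+G$ equals $\sqrt2\neq0$. The fields
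\[
D_k(t):=k\,(\cos t,\ \sin t,\ -\cos t),\qquad k\in\mathbb N,
\]
lie in $\calA$ and satisfy $LD_k=0$. So $\tilde S_Q[D_k]=0$ for all $k$, although $\|D_k\|\to\infty$, and $\tilde S_Q$ is not weakly coercive. This is an instance of the construction in \cite[Remark 5.3]{AG}, which is also written with $-G$.

\end{document}
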